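# Streaming with Timestamped Deletions: Sublinear Memory from Few State Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The forking framework of [SGBD] makes a stable insertion-only streaming algorithm tolerate $z$ deletions, with memory exponential in $z$. For problems that do not depend on the input order, a known chaining technique reduces the overhead to linear. We go below linear, using randomization and assuming that each deletion repeats the timestamp of its insertion.

Suppose a deterministic insertion-only algorithm changes its state at most $\lambda$ times on every input. With high probability, we compute its exact final state on some ordering of the surviving points, using $\tilde O(\lambda z^{1-3^{1-\lambda}})$ words beyond its own memory. For inputs of bounded aspect ratio, this gives a $(2/\sqrt e+\varepsilon)$-approximation for minimum enclosing ball in $\tilde O(z^{1-\gamma(\varepsilon)})$ words, where $\gamma(\varepsilon)>0$. It also gives a $(2+\varepsilon)$-approximation for metric $k$-center in $\tilde O(kz^{1-3^{-k}})$ words. In the same setting, a direct algorithm for $k$-center achieves factor $6+\varepsilon$ in $\tilde O(k+\sqrt{kz})$ words.

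We also prove that the general theorem fails without randomization, without a bound on state changes, or when the input order must be preserved.

## 1 Introduction

**The streaming model.** A one-pass algorithm discards most of its input, usually because the points it has kept make the others redundant. A deletion can remove a kept point and make discarded points relevant again. We study how much memory is needed to prepare for this.

**Geometric streaming.** For minimum enclosing ball (MEB) in high dimension without deletions, the factor $1.22+\varepsilon$ [CP14, HMV25] was recently improved to $2/\sqrt e+\varepsilon\approx1.2131+\varepsilon$. Any factor below $2/\sqrt e$ requires polynomial memory [GHM26]. For metric $k$-center, factor $2+\varepsilon$ is achievable [Guh09].

With unrestricted deletions in high-dimensional Euclidean space, memory sublinear in the number of points is known at larger approximation factors, for $k$-center [JKS24] and for diameter [PSW26, GH26]. These algorithms rely on random projections.

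**Bounded deletions.** Streams with few deletions were first studied in [JW18]. The work closest to ours is [SGBD]. It considers deterministic algorithms that keep a summary of $s$ input points and $m$ further words. Such an algorithm is *$z$-forkable* if its answer stays valid after any $z$ points outside the summary are removed. Theorem 2.1 of [SGBD] makes it tolerate any $z$ deletions in $O(s^z(s+m))$ words.

The real benchmark is lower. Mirzasoleiman, Karbasi and Krause [MKK17] protect submodular summaries with a chain of $z+1$ copies of an algorithm. Their idea gives $O(z(s+m))$ words for order-invariant forkable problems (Remark 2.4). Other deletion-robust summaries, such as those for submodular maximization [KZK18] and $k$-center [LWM24], also grow at least linearly in $z$. For maximal matching, randomization reduces the overhead to about $\sqrt z$, by an argument specific to that problem [KKD25]. We ask whether a general method can use fewer words than there are deletions.

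**Deletions with timestamps.** Points come from a finite universe $U$ and may repeat. An insertion is an *item* $(t,p)$ with $p\in U$, and the timestamps $t\in[n]$ of insertions strictly increase. For example, $t$ may be a position or a record number. A deletion presents the pair $(t,p)$ of an item that is currently present.

There are at most $z$ deletions, where $2\le z\le n$ is known. They may occur anywhere in the stream, including all at the end. We write $X$ for the multiset of surviving points. The stream is independent of the algorithm's random choices. As in [SGBD], a word is large enough to hold a point; ours has $\Theta(\log(n|U|))$ bits.

### 1.1 Our Results

**A general framework.** The *height* of an insertion-only algorithm is the largest number of times its state can change on one input. For example, an algorithm whose only action is to add a point to a summary of size at most $s$ has height at most $s$. Theorem 2.1 simulates every algorithm of height $\lambda$ on some ordering of $X$, with $\tilde O(\lambda z^{1-3^{1-\lambda}})$ additional words. For an order-invariant problem, nothing is lost in the approximation factor. For constant $\lambda$, the memory is polynomially smaller than a list of the deletions.

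**MEB and $k$-center.** Suppose all nonzero distances lie in $[1,\Delta]$ for a known $\Delta\ge2$. Once the scale of the optimum is guessed, both problems have routines whose height depends only on $\varepsilon$ or $k$. Table 1 lists the resulting bounds. Taking $z=n$ gives memory sublinear in $n$ under arbitrarily many timestamped deletions.

| Problem | Approx. | Memory in [SGBD] | Our memory |
|---|---|---|---|
| MEB | $2/\sqrt e+\varepsilon$ | $(1/\varepsilon)^{O(z)}$, factor $1.22+\varepsilon$ | $\tilde O(z^{1-\gamma(\varepsilon)})$ (Cor. 2.6) |
| MEB | $2+\varepsilon$ | $O(zd)$, factor $2$ | $\tilde O(z^{2/3})$ (Cor. 2.7) |
| $k$-center | $2+\varepsilon$ | $(k/\varepsilon)^{O(z)}$ | $\tilde O(kz^{1-3^{-k}})$ (Cor. 2.7) |
| $k$-center | $6+\varepsilon$ | as above | $\tilde O(k+\sqrt{kz})$ (Thm. 2.8) |

*Table 1: Memory in words. $\tilde O$ hides logarithmic factors, including $\log\Delta$, and the dependence on $\varepsilon$. Our algorithms need randomization, timestamps and a bound on $\Delta$; those of [SGBD] do not.*

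**Lower bounds.** Section 3 shows that three of our restrictions are needed, even with timestamps.

- Every exact set problem that has no algorithm of height below $z$ needs $\Omega(z)$ bits.
- Deterministic algorithms need $\Omega(z)$ words already at height one.
- Order-dependent problems can need memory exponential in $z$. Approximating maximum-error histograms, the third application in [SGBD], within a factor below $3/2$ needs $\Omega(z)$ bits.

Our exponent approaches $1$ quickly, so the gain is mainly for constant height. We do not prove that the exponent is optimal or that timestamps are necessary.

**Techniques: sampled forking.** We retain the tree of executions from [SGBD], but a branch now guesses a point that survives. A node groups the items that would change its state into blocks. For each block, it stores an algebraic sketch and starts children from a few random items.

If few items of a block survive, the sketch recovers all of them. If many survive, a sampled item probably does too, and its child accounts for that block and everything after it. The survivors of earlier blocks are fed to the algorithm last. The depth of the tree is therefore governed by $\lambda$ rather than $z$. Timestamps tell us which sketches and children a deletion affects.

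Several ingredients have precedents. Random choice from a buffer is used against deletions in [KZK18], and sampling is combined with sparse recovery in [GH26]. The number of state changes was studied as a resource in [JWZ24]. A timestamp is a simple case of the tickets returned with deletion requests in [GKK+23].

## 2 Memory Sublinear in the Number of Deletions

Section 2.1 proves the general theorem, and Sections 2.2 and 2.3 apply it. Section 2.4 gives the direct algorithm for $k$-center. We write $\log$ for $\log_2$.

### 2.1 The Sampled Forking Framework

**Problem setting.** Let ALG be a deterministic insertion-only algorithm that uses $S$ words, including workspace. Write $\sigma\cdot p$ for the state reached from $\sigma$ on reading $p$. A point $p$, or an item carrying it, is *active* at $\sigma$ if $\sigma\cdot p\ne\sigma$. An *outcome* of $(\sigma,Y)$ is a state reached from $\sigma$ by reading the multiset $Y$ in some order.

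**Height.** A state has height at most $j$ if every sequence read from it causes at most $j$ state changes. In that case $\sigma\cdot p$ has height at most $j-1$ for every active $p$. The height of ALG is that of its initial state $\sigma_0$.

**Main result.**

**Theorem 2.1 (Sampled forking).** *Let ALG have height at most $\lambda$, for an integer $\lambda\ge1$. Let $\gamma=3^{1-\lambda}$ and $0<\delta\le1/2$. There is a randomized one-pass algorithm for streams with at most $z$ timestamped deletions that uses*
$$O\big(\lambda\log(\lambda/\delta)\cdot z^{1-\gamma}\log^\gamma z+S\big)$$
*words. It reports failure with probability at most $\delta$, and otherwise returns an outcome of $(\sigma_0,X)$.*

We use two standard sketches. The first is the power-sum sketch [EG11], and the second is a form of $\ell_0$-sampling [JST11].

**Lemma 2.2 (Recovery sketch).** *For every capacity $u\ge1$, a set $Y$ of items can be maintained under insertions and deletions in $O(u)$ words, so that $|Y|$ is known and $Y$ can be recovered whenever $|Y|\le u$.*

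*Proof.* Encode items injectively in $\mathbb F_q$, for a prime $q\in(n|U|,2n|U|]$. Maintain $|Y|$ and the sums $\sum_{y\in Y}y^i$ for $1\le i\le u$. Suppose $|Y|\le u$. Since $|Y|<q$, Newton's identities determine $\prod_{y\in Y}(x-y)$, whose roots are the items. ∎

**Lemma 2.3 (Survivor sketch).** *Let $0<\eta\le1/2$. On a stream with at most $z$ deletions, $O(\log z\log(1/\eta))$ words suffice to return a surviving item or correctly declare that none exists, except for a reported failure of probability at most $\eta$.*

*Proof.* If any item survives, then one of the first $z+1$ does. We ignore all later items and their deletions, recognizing them by timestamp. Maintain the number $a\le z+1$ of survivors among the retained items.

Hash timestamps to $\lceil\log(2z+2)\rceil$ bits with a pairwise independent function. For each $i$, keep a recovery sketch of capacity one for the items whose hash begins with $i$ zeros.

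Suppose $a\ge1$. Take $i=\lceil\log 2a\rceil$, so that $x=a2^{-i}\in(1/4,1/2]$. By pairwise independence, sketch $i$ contains exactly one survivor with probability at least $x(1-x)\ge3/16$. Use $O(\log(1/\eta))$ independent repetitions. ∎

**Tree and node semantics.** Put $L=\lceil\ln(\lambda/\delta)\rceil$. Each node has a level $j\ge1$ and a fixed state $\sigma$ of height at most $j$. It receives a stream with at most $z$ deletions. Its task is to return an outcome of $(\sigma,Y)$, where $Y$ is the multiset of survivors of that stream. The root has level $\lambda$ and state $\sigma_0$, and receives the whole input.

A node ignores updates to items that are inactive at $\sigma$. At level $1$, it keeps a survivor sketch of its active items, with $\eta=e^{-L}$.

A node of level $j\ge2$ has an integer parameter $K=K_j$ with $2\le K\le\sqrt z$, chosen in the proof. Set
$$u=\lceil z/K^2\rceil,\qquad b=Ku,\qquad R=2K+1.$$
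The node divides its active insertions into consecutive *blocks* of $b$ items. Note that
$$R(b-u)\ge(2K+1)\cdot\frac K2\cdot\frac z{K^2}>z.\tag{1}$$

**Insertions and node creation.** An active insertion is first passed to all existing children. If fewer than $R$ blocks have been closed, it is also appended to a buffer. An entry deleted while in the buffer is marked but keeps its place. When the buffer has $b$ entries, the node *closes* the block:

1. Record the block's first and last timestamps. Put its unmarked items into a recovery sketch of capacity $u$.
2. Draw $KL$ of the $b$ entries, independently and uniformly.
3. For each draw of an unmarked item $x=(t,p)$, create a child of level $j-1$ with state $\sigma\cdot p$ and fresh randomness. We call $x$ its *pivot*. Insert the block's other unmarked items into this child, in timestamp order.
4. Empty the buffer.

**Deletions.** When an active item $e$ is deleted, discard every child with pivot $e$. Pass the deletion to each remaining child whose block starts no later than $e$. If $e$ is in the buffer, mark it. If its timestamp falls in a closed block, remove it from that block's sketch.

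**Query algorithm.** A node of level $1$ returns $\sigma\cdot p$ if its sketch gives a survivor with point $p$. It returns $\sigma$ if there is no active survivor, and it fails if the sketch fails.

At higher levels, call a closed block *heavy* if more than $u$ of its items survive. The counts in the sketches identify the heavy blocks.

- (i) If no block is heavy, run ALG from $\sigma$ on the survivors in the closed blocks and the buffer. Return the resulting state.
- (ii) Otherwise let block $i$ be the first heavy block. Query its earliest-created remaining child, and fail if there is none or if that child fails. Starting from the state it returns, run ALG on the survivors of blocks $1,\dots,i-1$. Return the resulting state.

**Proof of Theorem 2.1.**

*Inputs of children.* Consider a child of block $i$ with pivot $x$. It receives every active item other than $x$, from block $i$ onward, that had not been deleted when the child was created. These insertions arrive in timestamp order, and the child receives exactly the subsequent deletions of these items. Its input is therefore a valid stream with at most $z$ deletions. Its survivors are the parent's active survivors from block $i$ onward, except $x$.

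*Node correctness.* We show by induction on the level that every returned state is an outcome. At level $1$, inactive survivors leave $\sigma$ unchanged. If an active survivor $p$ is read first, then $\sigma\cdot p$ has height zero and is final.

In case (i), every closed block has lost at least $b-u$ items. By (1), fewer than $R$ blocks were closed. Hence every active survivor lies in the buffer or in a closed block, from which Lemma 2.2 recovers it. Placing the inactive survivors first shows that the returned state is an outcome.

In case (ii), let $x$ be the pivot of the queried child. It survives, because the child was not discarded. Order the survivors as follows:

1. those inactive at $\sigma$;
2. the pivot $x$;
3. the child's survivors, in the order given by induction;
4. the survivors of blocks $1,\dots,i-1$, which are recoverable because these blocks are not heavy.

Every survivor occurs once, and this ordering leads from $\sigma$ to the returned state.

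*Failure probability.* We claim that on every fixed input, a node of level $j$ fails with probability at most $je^{-L}$. For $j=1$ this is Lemma 2.3.

For $j\ge2$, the blocks and their survivors depend only on the node's input. Each draw from the first heavy block hits a survivor with probability greater than $u/b=1/K$. All draws therefore miss with probability at most $(1-1/K)^{KL}\le e^{-L}$. Conditioning on the node's draws fixes the queried child and its input, and leaves the child's randomness untouched. The claim follows by induction. The root fails with probability at most $\lambda e^{-L}\le\delta$.

*Memory bound.* A node stores its pivot in place of its state. The state is recomputed from the pivots on the path from the root, in a shared workspace of $O(S+\lambda)$ words.

Let $M_j$ be the maximum memory of a subtree of level $j$. Since $u\le2z/K^2$, the buffer and sketches take $O(b+Ru)=O(z/K)$ words. There are at most $RKL\le3K^2L$ children. So, for an absolute constant $C\ge1$,
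$$M_1\le CL\log z,\qquad M_j\le C\big(z/K_j+K_j^2LM_{j-1}\big).$$

Put $\theta_j=(z/\log z)^{3^{1-j}}$. This sequence decreases, and $\theta_{j-1}=\theta_j^3$. Suppose first that $\theta_\lambda\ge4CL$. For $2\le j\le\lambda$, choose
$$K_j=\lfloor\theta_j/(2CL)\rfloor.$$
Then $2\le K_j\le z^{1/3}$ and $K_j\ge\theta_j/(4CL)$. We claim that $M_j\le8C^2Lz/\theta_j$. This holds for $j=1$, and inductively
$$M_j\le\frac{4C^2Lz}{\theta_j}+C\cdot\frac{\theta_j^2}{4C^2L^2}\cdot L\cdot\frac{8C^2Lz}{\theta_j^3}
=\frac{(4C^2L+2C)z}{\theta_j}\le\frac{8C^2Lz}{\theta_j}.$$
Since $z/\theta_\lambda=z^{1-\gamma}\log^\gamma z$, the stated bound follows.

*The remaining range.* If $\theta_\lambda<4CL$, the stated bound allows $O(\lambda z+S)$ words, and we use a chain in place of the tree. Store all deletions and run $z+1$ copies of ALG. Offer each inserted item to the copies in turn until it changes the state of one, which records it. Each copy is represented by its at most $\lambda$ records.

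No item is recorded twice, so some copy $i$ has no deleted record. This copy has read every item not recorded by an earlier copy. The deleted items among these did not change its state and can be omitted from its input. Feeding it the surviving records of the earlier copies gives an outcome of $(\sigma_0,X)$. ∎

**Remark 2.4 (The linear baseline).** The chain above follows [MKK17]. It also applies to a $z$-forkable algorithm for an order-invariant problem, whose summary can gain only the arriving point. Forward to the next copy every point that a copy declines or evicts. The summaries are disjoint, so one of them avoids the deleted points. Feed that copy the survivors in the earlier summaries. It has now read every survivor and still stores no deleted point, so its answer is valid. This takes $O(z(s+m))$ words.

### 2.2 Minimum Enclosing Ball via a Fixed-Scale Ball Cover

In Sections 2.2–2.4, nonzero distances in $U$ lie in $[1,\Delta]$, the multiset $X$ is nonempty, and $0<\varepsilon\le1$. We treat geometric computations on stored points as exact. The routines keep only input points between updates.

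**Notation.** Let $U\subset\mathbb R^d$ and $\kappa=2/\sqrt e$, and write $\operatorname{rad}(X)$ for the radius of $\operatorname{MEB}(X)$. We use two known facts.

- **(G1)** [GHM26, Lemma 2.1] If $\operatorname{MEB}(G)$ has center $c$ and radius $r$, then $\max_{g\in G}\|g-x\|^2\ge r^2+\|x-c\|^2$ for every $x$.
- **(G2)** [GHM26, Theorem 2.2] If finitely many balls with centers $c_i$ and radii $r_i$ satisfy $\|c_i-c_j\|^2\le|r_i^2-r_j^2|$ for all $i,j$, then one ball of radius $\kappa\max_ir_i$ contains them all.

**Thresholded routine.** We adapt the Guarded Ball Cover [HMV25] by fixing a scale $E\ge0$ and omitting its pruning step. The state is a list $g_1,\dots,g_j$, initially empty. Let $c_i$ and $r_i$ be the center and radius of $\operatorname{MEB}(g_1,\dots,g_i)$. The routine has *rejected* if $r_j>E$, and then ignores all further points. Otherwise it appends an arriving point $p$ exactly when
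$$\|p-c_i\|>r_i+\varepsilon E\quad\text{for all }i\le j.$$

**Theorem 2.5.** *This routine has height at most $4/\varepsilon^2+2$. Suppose it reads $X$ in any order. If $E\ge\operatorname{rad}(X)$, it does not reject. Whenever it does not reject, its final list satisfies*
$$\operatorname{rad}(X)\le\kappa r_j+\varepsilon E\le\kappa\operatorname{rad}(X)+\varepsilon E.$$

*Proof.* *Height.* For $E=0$, a second entry causes rejection. Let $E>0$, suppose $g_{j+1}$ is appended with $j\ge1$, and put $w=\|c_{j+1}-c_j\|$. By (G1) and the triangle inequality,
$$r_{j+1}^2\ge r_j^2+w^2,\qquad r_{j+1}>r_j+\varepsilon E-w.$$
Use the first inequality if $w\ge\varepsilon E/2$ and the second otherwise. Either way, $r_{j+1}^2\ge r_j^2+\varepsilon^2E^2/4$. A list that has not been rejected therefore has at most $4/\varepsilon^2+1$ entries.

*Approximation.* The list consists of points of $X$, so $r_j\le\operatorname{rad}(X)$. This gives the claim about rejection and the upper bound. If there is no rejection, every point of $X$ lies within $\varepsilon E$ of one of the $j$ balls. These are the minimum enclosing balls of nested sets, so (G1) gives the hypothesis of (G2). Hence a ball of radius $\kappa r_j+\varepsilon E$ contains $X$. ∎

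**Corollary 2.6 (MEB).** *For every $\varepsilon\in(0,1]$ there is $\gamma(\varepsilon)=3^{-O(1/\varepsilon^2)}$ with the following property. Under at most $z$ timestamped deletions, with nonzero distances in $[1,\Delta]$, a one-pass algorithm returns a $(2/\sqrt e+\varepsilon)$-approximation to $\operatorname{rad}(X)$ with probability at least $0.99$. It uses $O_\varepsilon(z^{1-\gamma(\varepsilon)}\log z\log\Delta)$ words.*

*Proof.* Apply Theorem 2.1 with $\delta=0.01$ to each guess $E\in\{0,\tfrac12,1,2,4,\dots,2^{\lceil\log\Delta\rceil}\}$. Return the least value of $\kappa r_j+\varepsilon E$ among runs that neither fail nor reject. Every such value is at least $\operatorname{rad}(X)$.

The least guess $E^\star\ge\operatorname{rad}(X)$ is at most $2\operatorname{rad}(X)$. Unless its run fails, it gives a value of at most $(\kappa+2\varepsilon)\operatorname{rad}(X)$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

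### 2.3 $k$-Center via Separated Sets

Let $U$ be a finite metric space. Let $\mathrm{OPT}$ be the least radius with which $k$ centers from $X$ cover $X$. We use the guesses
$$\mathcal E=\{0\}\cup\{\tfrac12(1+\varepsilon)^i:0\le i\le\lceil\log_{1+\varepsilon}2\Delta\rceil\}.$$
The least guess $E^\star\ge\mathrm{OPT}$ is at most $(1+\varepsilon)\mathrm{OPT}$.

**Corollary 2.7 ($k$-center).** *Under at most $z$ timestamped deletions, with nonzero distances in $[1,\Delta]$, a one-pass algorithm returns at most $k$ surviving centers of covering radius at most $(2+\varepsilon)\mathrm{OPT}$, with probability at least $0.99$. It uses*
$$O\big(\varepsilon^{-1}k\log(2k)\cdot z^{1-3^{-k}}\log z\log\Delta\big)$$
*words. For $k=1$ in $\mathbb R^d$, it gives a $(2+\varepsilon)$-approximate MEB in $O(\varepsilon^{-1}z^{2/3}\log z\log\Delta)$ words.*

*Proof.* For each $E\in\mathcal E$, use the greedy routine of [HS86]. While its list has at most $k$ entries, it appends any point farther than $2E$ from all of them. It rejects on reaching $k+1$ entries, so its height is at most $k+1$.

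If the routine does not reject, its list covers $X$ with radius $2E$. It cannot reject when $E\ge\mathrm{OPT}$, since each optimal cluster then contains at most one entry. Apply Theorem 2.1 with $\delta=0.01$, and return the list of the least guess that neither fails nor rejects. Unless the run for $E^\star$ fails, the radius is at most $2(1+\varepsilon)\mathrm{OPT}$. Rescale $\varepsilon$.

For $k=1$ in $\mathbb R^d$, the same proof works with $\operatorname{rad}(X)$ in place of $\mathrm{OPT}$. ∎

### 2.4 A Simple $(6+\varepsilon)$-Approximation for $k$-Center

At a larger approximation factor, even deleted samples are useful, and the exponent no longer depends on $k$.

**Algorithm.** Fix $E\in\mathcal E$. Put $\rho=\min\{1,\sqrt{k/z}\}$ and $A=\lceil400(k+\rho z)\rceil$. Maintain a list of items called *anchors*, which stay on the list even when deleted.

An item $(t,p)$ *belongs* to the earliest anchor that has timestamp at most $t$ and lies within $2E$ of $p$. If an arriving item has no such anchor, it becomes an anchor with probability $\rho$, and then belongs to itself. Otherwise it is *loose*. Later anchors have larger timestamps, so an item is classified the same way at insertion and at deletion.

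Keep the loose items in a recovery sketch of capacity $\lceil400k/\rho\rceil$. For each anchor, keep a survivor sketch of the items belonging to it, with $\eta=1/(400A)$. The run fails if there are more than $A$ anchors or if a sketch cannot answer at the end.

At query time, let $Z$ contain all loose survivors and one survivor from each anchor that has any. Choose a maximal subset of $Z$ with pairwise distances greater than $2E$, and accept it if it has at most $k$ points. Return the accepted set of the least guess.

**Theorem 2.8.** *Under at most $z$ timestamped deletions, with nonzero distances in $[1,\Delta]$, this algorithm gives a $(6+\varepsilon)$-approximation for $k$-center with probability at least $0.99$, after rescaling $\varepsilon$. It uses $O(\varepsilon^{-1}(k+\sqrt{kz})\log^2(kz)\log\Delta)$ words.*

*Proof.* *Approximation.* Two items with the same anchor are within $4E$ of each other. So $Z$ covers $X$ with radius $4E$, and an accepted set covers $X$ with radius $6E$. Since $Z\subseteq X$, the run for $E^\star$ accepts unless it fails.

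*Failure probability.* Take $E=E^\star$ and consider the process without the limit on anchors. Partition the surviving items into at most $k$ parts of diameter at most $2E$. Once an item of a part becomes an anchor, no later item of that part is loose or becomes an anchor. Hence at most $k$ anchors survive, and the expected number of loose survivors is at most $k/\rho$.

The expected number of deleted anchors is at most $\rho z$. By Markov's inequality, each of the two capacities is exceeded with probability at most $1/400$. Given at most $A$ anchors, some survivor sketch fails with probability at most $1/400$. The total is below $0.01$.

*Memory.* One guess takes $O(k/\rho+A\log z\log A)$ words, and both $k/\rho$ and $A$ are $O(k+\sqrt{kz})$. ∎

## 3 Lower Bounds with Timestamped Deletions

In Augmented Index, Alice holds $w\in\{0,1\}^N$, and Bob holds $i$ and $w_{i+1},\dots,w_N$. A single message from Alice that lets Bob find $w_i$ with probability $2/3$ must have $\Omega(N)$ bits [MNSW98]. In our reductions, the message is the memory of the streaming algorithm. Randomized algorithms are required to succeed with probability $2/3$, and $n$ is large enough for the streams described.

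### 3.1 Problems of Large Height

Let $f$ be a function on subsets of $U$, evaluated on the set of distinct surviving points. Let $\lambda(f)$ be the least height of a deterministic insertion-only algorithm that computes $f$ exactly. The next bound is in the spirit of the eluder-dimension bound for unlearning in [CGR+25].

**Theorem 3.1.** *For every such $f$, a randomized algorithm that computes $f$ exactly under $z$ timestamped deletions needs $\Omega(\min\{z,\lambda(f)\})$ bits.*

*Proof.* Call $A$ and $A'$ equivalent if $f(A\cup Y)=f(A'\cup Y)$ for all $Y\subseteq U$. Adding a point preserves equivalence, so the classes are the states of an algorithm for $f$. This algorithm has height at least $\lambda(f)$.

Put $N=\min\{z,\lambda(f)\}$. There are then points $x_1,\dots,x_N$ such that $A_i=\{x_1,\dots,x_i\}$ is not equivalent to $A_{i-1}$ for any $i$. Choose $Y_i$ with $f(A_i\cup Y_i)\ne f(A_{i-1}\cup Y_i)$.

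Alice inserts $(j,x_j)$ for each $j$ with $w_j=1$. Bob deletes those with $j>i$, and inserts $A_{i-1}\cup Y_i$ with fresh timestamps. The surviving set is $A_i\cup Y_i$ if $w_i=1$, and $A_{i-1}\cup Y_i$ otherwise. So the value of $f$ reveals $w_i$. ∎

Polynomial dependence on $z$ is also unavoidable in our MEB results. Estimating the Euclidean diameter within any constant factor needs $N^{\Omega(1)}$ bits on streams of at most $2N$ updates [GH26, Theorem 1.2]. In those instances, the deleted points come from a fixed net and can be inserted in a fixed order. Their ranks in the net can therefore serve as timestamps. The bound carries over to MEB because radius and diameter differ by at most a factor of two.

### 3.2 Deterministic Algorithms

Returning some input point is a problem of height one.

**Theorem 3.2.** *Let $U=[z+1]^2$ and $n=z+1$. A deterministic algorithm that returns a surviving point under $z$ timestamped deletions needs $(z+1)\log(z+1)$ bits, which is $\Omega(z)$ words.*

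*Proof.* Insert the point $(t,w_t)$ at time $t$, for $t=1,\dots,z+1$. Query a copy of the memory. The returned point reveals its own timestamp, so we can delete it and repeat. After $z$ deletions and $z+1$ queries, all of $w\in[z+1]^{z+1}$ has been recovered from the memory alone. ∎

### 3.3 Order-Dependent Problems

A two-bucket histogram splits a sequence of numbers into at most two consecutive parts. Its maximum error is half the largest range of a part.

**Theorem 3.3.** *A randomized algorithm that approximates the optimal two-bucket error within a factor below $3/2$, under $z$ timestamped deletions, needs $\Omega(z)$ bits.*

*Proof.* Alice holds $w\in\{0,1\}^{z+1}$ and inserts
$$-1,\ 2,w_1,\ 2,w_2,\ \dots,\ 2,w_{z+1},\ 3,$$
with positions as timestamps. Bob deletes $w_j$ for each $j>i$, and the $2$ preceding $w_j$ for each $j<i$. These are $z$ deletions.

If $w_i=1$, splitting just before the first remaining $2$ gives error at most $1$. If $w_i=0$, the subsequence $-1,2,0,3$ survives. Every split then has a part of range at least $3$, so the error is at least $3/2$. ∎

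Forking preserves the input order. In that generality, its exponential cost is unavoidable.

**Theorem 3.4.** *For $s\ge z$, some order-dependent problem has an exact $z$-forkable algorithm whose summary size and height are at most $s+1$, yet every randomized exact algorithm under $z$ timestamped deletions needs $\Omega\big(\binom sz\big)$ bits.*

*Proof.* The universe consists of *markers* $1,\dots,s$ and *records*, which are the $z$-subsets of $[s]$. An occurrence of a record $a$ *matches* if the set of markers before it is exactly $[s]\setminus a$. The objective is $2$ if some occurrence matches, and $1$ otherwise.

The insertion-only algorithm keeps the first occurrence of each marker and the first matching record. Deleting other items changes neither the set of markers before any record nor the objective. So the algorithm is forkable.

Alice holds a bit $w_a$ for each record $a$. She inserts each marker $j$ at time $j$, followed by the records with $w_a=1$. Bob deletes the $z$ markers in his record $a$. The objective is then $2$ exactly when $w_a=1$. ∎
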